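# A Kadison–Singer Theorem for Integral Functionals of at Most Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## §1. Introduction.

Let $T$ be a set, furnished with counting measure, and let $L$ be a closed subspace of real $\ell^2(T)$. A real function $f$ with $f(0)=0$ and a subset $S$ of $T$ determine the integral functional

$$I_f(x;S)=\sum_{t\in S}f(x(t)),\qquad x\in L, \tag{1}$$

defined whenever the sum converges absolutely. The standard convex examples come from the powers $|v|^p$ and the Orlicz integrands $N(|v|)$.

Rockafellar's paper [18] treats such functionals over general measure spaces, and it raises the question of how far a "continuous sum" of convex functions behaves like a finite one. We look at the comparison from the other side. By Lyapunov's theorem [13], a nonatomic measure space can be cut into two pieces on which finitely many given integrals agree. We ask when a *discrete* space can be cut so that the functionals (1) nearly agree on the two pieces, for every $x\in L$ and every integrand at once.

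No single point should carry much of any $x$. We therefore assume, for some $0<\delta\le1$, that

$$|x(t)|^2\le\delta\|x\|_2^2\qquad\text{for all }x\in L,\ t\in T. \tag{2}$$

Equivalently, the orthogonal projection onto $L$ has diagonal at most $\delta$. For the one integrand $f(v)=v^2$, our question is Weaver's form [21] of the Kadison–Singer problem. It was solved by Marcus, Spielman and Srivastava [14], with relative error $C\sqrt\delta$ whatever the dimension of $L$. Akemann and Weaver [2] drew the parallel with Lyapunov's theorem.

We shall show that the same hypothesis suffices for all integrands of at most quadratic growth, and that one partition serves for all of them. For $0<q\le1$, call $N:[0,\infty)\to[0,\infty)$ a *$q$-gauge* if $N(0)=0$, $N(r)/r^q$ is nondecreasing and $N(r)/r^2$ is nonincreasing. The powers $r^p$ with $q\le p\le2$ are $q$-gauges. Huber's function, $r\log(1+r)$ and $\log\cosh r$ are convex 1-gauges.

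Theorem 3 gives a partition $T=T_1\cup T_2$, depending only on $L$, such that

$$|I_f(x;T_1)-I_f(x;T_2)|\le C\sqrt\delta\,\log^{5/2}(2/\delta)\sum_{t\in T}N(|x(t)|) \tag{3}$$

for every $x\in L$, every 1-gauge $N$, and every convex $f$ with $0\le f(v)\le N(|v|)$, provided the right side is finite. The constant $C$ is absolute. In particular, every convex Orlicz functional with $N(r)/r^2$ nonincreasing is halved with this relative error. The power $\sqrt\delta$ cannot be improved, and the statement fails for $|v|^p$ with $p>2$.

Theorem 4 drops convexity, at the price of a smaller power of $\delta$. It covers $q$-gauges and functions of several variables whose gradient is bounded by $N(|v|)/|v|$. One consequence is that $T$ can be partitioned so that *every $x\in L$ has almost the same distribution on the two pieces*. Another is a Kadison–Singer estimate for all Lipschitz superposition operators. Throughout, the integrand does not depend on $t$, and the points of $T$ have equal mass.

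Most earlier work beyond the quadratic case concerns the different problem of replacing an integral by a short sum when $L$ has finite dimension $n$. After Talagrand's bounds with logarithmic factors (see [20]), sums of $O(n)$ terms were obtained for $p=2$ by Batson, Spielman and Srivastava [4], for $p=1$ by Reis and Rothvoss [17], and for $1<p<2$ by Dai and Kosov [7]. Simultaneous equal-weight discretization for $0<p\le2$ is treated in [11]. Nonhomogeneous integrands are treated in [9], with factors logarithmic in $n$. We know of no earlier dimension-free splitting theorem for general convex integrands. For $f(v)=v^2$ alone, (3) is weaker than [14] by the logarithmic factor.

The proof uses neither [14] nor any spectral argument. In §2 we turn average estimates on blocks of sizes $1,2,4,\dots$ into a choice of signs for all of $T$. This rests on the balancing principle of Guo, Fang and Lu [8], in the form given by Karingula and Lovett [10]. Akbas and Sra [1] had already derived the quadratic theorem from that principle by other means. In §3 we show that the imbalance of a nonlinear function of a sparse expansion is governed by the number and size of its coefficients, with no charge for their positions. In §4 we approximate each $x\in L$ by such expansions at every scale.

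The scheme of working level by level is in the spirit of Bilu and Linial's argument for graphs [5]. We also borrow the hashing device of [6], Maurey's random rounding [16], and penalization by description length [3].

## §2. A Criterion for the Existence of Signs.

In §§2 and 3 the set $T$ is finite. A *sign vector* is an element of $\{-1,1\}^T$.

For a probability distribution $p$ on a Euclidean space, let $\Delta(p,u)$ be the total variation distance between $p$ and its translate by $u$. This quantity is convex in $p$ and subadditive in $u$. The next result is Lemma 1.4 of [10], and we include its short proof.

**Lemma 1.** *Let $p$ be finitely supported, with mean $\bar p$, and suppose that $\Delta(p,6u_i)\le1/3$ for $i=1,\dots,m$. Then there are signs $s_i$ such that $\bar p+\sum s_iu_i$ lies in the convex hull of the support of $p$.*

**Proof.** We use induction on $m$, in all dimensions, the case $m=0$ being trivial. Let $p'(y,0)$ and $p'(y,1)$ be half the larger and half the smaller of the two numbers $p(y\pm3u_m)$. The map $p\mapsto p'$ preserves mass and order and commutes with translations. Applying it to the minimum of $p$ and a translate of $p$ shows that $\Delta(p',(u,0))\le\Delta(p,u)$. The mean of $p'$ is $(\bar p,\beta)$, where $\beta=\frac12(1-\Delta(p,6u_m))\ge1/3$.

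By induction, some point $(\bar p+\sum_{i<m}s_iu_i,\beta)$ is a convex combination of points in the support of $p'$. The upper layer has weight $\beta$ in this combination. A point of the lower layer is moved into the support of $p$ by at least one of $\pm3u_m$, and a point of the upper layer by both. Hence $\bar p+\sum_{i<m}s_iu_i+cu_m$ is in the required convex hull for all $c\in[c_0-3\beta,c_0+3\beta]$, where $|c_0|\le3(1-\beta)\le2$. This interval contains $1$ or $-1$. ∎

Call a partition $(S_0,S_1,\dots)$ of $T$ *dyadic* if $|S_j|\le2^j$ for every $j$. We write $\sigma$ for a vector of independent uniform signs. Distances are Euclidean.

**Proposition 1.** *Let $K\subset R^T$ be a symmetric convex set, and let $\gamma>0$. Suppose that for every dyadic partition there are closed symmetric convex sets $K_j\subset R^{S_j}$ with $\prod_jK_j\subset K$ and*

$$E\operatorname{dist}(\sigma,K_j)^2\le\gamma^22^j. \tag{4}$$

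*Then $100K+2001\gamma[-1,1]^T$ contains a sign vector.*

**Proof.** Fix a dyadic partition and an index $j$. Let $g$ be uniform on $\{-50,\dots,50\}^{S_j}$. Put $G=\frac12\operatorname{dist}(\cdot,100K_j)^2$ and $c=\nabla G$, so that $g-c(g)$ is the point of $100K_j$ nearest to $g$. The map $c$ is firmly nonexpansive, and therefore

$$\|c(g+e_t)-c(g)\|_2^2\le c_t(g+e_t)-c_t(g).$$

Fix the other coordinates, and regard $c_t$ as a nondecreasing function of $g_t$. Summing over $-50\le g_t<50$ gives at most $c_t(50)-c_t(-50)$, which is at most $\frac1{50}\sum_{|k|\le50}k\,c_t(k)$. Consequently

$$\sum_{t\in S_j}E\big[\|c(g+e_t)-c(g)\|_2^2;\ g_t<50\big]\le\tfrac1{50}E\langle g,c(g)\rangle\le\tfrac1{50}EG(2g)\le100\gamma^22^j. \tag{5}$$

The last two steps use the convexity of $G$. In particular, $EG(2g)\le EG(100\sigma)$, because the coordinates of $2g$ are independent, symmetric and bounded by 100.

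Let $\xi$ be independent of $g$, with independent coordinates of density $b^{-1}\cos^2(\pi y/2b)$ on $[-b,b]$, where $b=2000\gamma$. (This choice comes from [19].) Each coordinate has Fisher information $\pi^2/b^2$, so translation by $u$ moves the law of $\xi$ by at most $\pi\|u\|_2/2b$ in total variation.

Let $p_j$ be the law of $g-c(g)+\xi$. Pairing $g$ with $g+e_t$, and using (5) with the Cauchy–Schwarz inequality, we obtain

$$\sum_{t\in S_j}\Delta(p_j,e_t)\le\frac{2^j}{101}+\frac{\pi}{2b}\,10\gamma\,2^j\le\frac{2^j}{50}. \tag{6}$$

The product $p$ of the laws $p_j$ is symmetric and is carried by a bounded part of $100K+b[-1,1]^T$.

Given nonnegative weights on $T$, enumerate $T$ so that they decrease, $\lambda_1\ge\lambda_2\ge\cdots$, and take $S_j=\{t:2^j\le t<2^{j+1}\}$. By (6),

$$\sum_t\lambda_t\Delta(p,e_t)\le\frac1{50}\sum_j2^j\lambda_{2^j}\le\frac1{25}\sum_t\lambda_t.$$

There are only finitely many enumerations. The minimax theorem thus gives a mixture $p$ of these laws with $\Delta(p,e_t)\le1/25$ for every $t$. Then $\Delta(p,6e_t)<1/3$.

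Finally, round to the nearest point of $M^{-1}Z^T$, where $M\ge1/\gamma$ is an integer. This preserves symmetry and does not increase $\Delta(p,6e_t)$. Lemma 1 now applies, with $\bar p=0$. ∎

## §3. Integral Functionals on Sparse Expansions.

Fix an integer $d\ge1$ and an exponent $0<\alpha\le1/2$. In this section $C$ denotes constants depending only on $d$ and $\alpha$. Let $\Gamma=2^\Lambda$, with $\Lambda$ a positive integer, and let $(b_l,\ l\in J)$ be a finite family in $R^T$ satisfying

$$\sum_{l\in J}b_l(t)^2\le\Gamma\qquad\text{for every }t\in T. \tag{7}$$

For $z:J\to Z^d$, put $Bz=\sum_lz(l)b_l$. This is a function from $T$ to $R^d$. Let $\pi(z)$ be the sum of the $\alpha$-th powers of the absolute values of all the scalar entries of $z$. The function $\pi$ is subadditive.

An *expansion* is a sequence $a=(z_0,z_1,\dots)$ of such arrays, only finitely many being nonzero. Its terms and tails are

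$$u_h=Bz_h,\qquad v_h=\sum_{k\ge h}u_k,$$

so that its sum is $v_0$. We define its *length* and its *size at $t$* by

$$\ell(a)=\sum_{h\ge0}(\Lambda+h)^2\pi(z_h),\qquad \rho_t(a)=\sum_{h\ge0}16^{-h}\big(|u_h(t)|^2+\min\{|v_h(t)|^4,1\}\big). \tag{8}$$

We write $\rho_S=\sum_{t\in S}\rho_t$. A *test function* is a function $\psi:R^d\to[-\Gamma,\Gamma]$ which has Lipschitz constant at most $\Gamma$ and vanishes on the unit ball.

To verify (4) we must describe sums $\sum_i\psi(v_0^i)$, taken over arbitrarily many expansions, economically. The difficulty is to record which coefficients belong to the same expansion. The first lemma shows that a short random label is enough. Let $\omega=e^{2\pi i/3}$.

**Lemma 2.** *Let $\Theta$ be a 1-Lipschitz map from $\mathbb C^d$ to a normed space, vanishing on the ball of radius $\eta\le1$. Let $Q\ge\eta^{-10}$ be an integer, and let $y_1,\dots,y_M\in\mathbb C^d$. Assign to each $i$, independently and uniformly, one of $Q$ cells and a multiplier $\omega_i\in\{1,\omega,\omega^2\}$. Put*

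$$\mathcal E=\sum_{\text{cells }c}\Big\|\Theta\Big(\sum_{i\in c}\omega_iy_i\Big)-\sum_{i\in c}\Theta(\omega_iy_i)\Big\|.$$

*Then*

$$E\min\{\mathcal E,1\}\le6\eta^{-3}Q^{-1/5}\sum_i\min\{|y_i|^2,1\}. \tag{9}$$

**Proof.** Write $\kappa=Q^{-1/5}\le\eta^2$, and let $V$ be the sum on the right of (9). We may assume that $V\le1/\kappa$. Call $i$ heavy if $|y_i|^2>\kappa$, and light otherwise. There are at most $V/\kappa$ heavy indices, so two of them share a cell with probability at most $V^2\kappa^3$.

Let $U_c$ be the sum of the light terms $\omega_iy_i$ in the cell $c$. The contributions of different indices are independent and have mean zero. Hence

$$E|U_c|^2\le V/Q,\qquad E|U_c|^4\le\kappa V/Q+3V^2/Q^2.$$

The map $\Theta$ vanishes on each light term. Thus a cell with exactly one heavy index contributes at most $|U_c|$ to $\mathcal E$. A cell with none contributes at most $(|U_c|-\eta)_+\le\eta^{-3}|U_c|^4$. Altogether

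$$E\min\{\mathcal E,1\}\le V^2\kappa^3+(V\kappa)^{3/2}+\eta^{-3}(\kappa V+3V^2\kappa^5)\le6\eta^{-3}\kappa V.\qquad∎$$

By a *code of capacity $\beta$ on $S$* we mean a countable family of vectors $W_\xi\in R^S$, with lengths $\operatorname{len}(\xi)\ge0$, such that

$$\log\sum_\xi e^{-\operatorname{len}(\xi)}\le\beta.$$

When several codes are used side by side, lengths and capacities add.

The next lemma is where the positions of the coefficients cease to matter. Each $b_l$ is expensive for only a few blocks of a dyadic partition.

**Lemma 3.** *Fix a dyadic partition and an integer $R\ge\Lambda$. There are numbers $p_{jl}\ge0$, with $\sum_jp_{jl}\le CR^2$ for each $l$, and codes of capacity $2^{j-R}$ on the sets $S_j$, having the following property. For $z:J\to Z$, put $\pi_j(z)=\sum_lp_{jl}|z(l)|^\alpha$. Then there is a random index $\xi$ of the $j$-th code with*

$$E\operatorname{len}(\xi)\le\pi_j(z),\qquad E\sum_{t\in S_j}|W_\xi(t)-Bz(t)|\le2^{-R}\big(2^j+\pi_j(z)\big). \tag{10}$$

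**Proof.** Discard the $b_l$ which are zero. Write $\|\cdot\|_{S}$ for the Euclidean norm on $S$. Let $k(l)$ be the least $k\ge0$ such that

$$\|b_l\|_{S_j}^2\ge2^{-(k-j)/2}\quad\text{for some }j\le k.$$

By (7) and Markov's inequality,

$$\#\{l:k(l)\le k\}\le\sum_{j\le k}2^{(k-j)/2}\,\Gamma2^j\le4\Gamma2^k. \tag{11}$$

Fix $j$, and write $n=n(l)=k(l)-j$. If $n\ge1$, the minimality of $k(l)$ gives $\|b_l\|_{S_j}^2<2^{(1-n)/2}$.

Let $R'$ be a large constant multiple of $R$, and set

$$\tau_n=\begin{cases}n^{-2},&n<-R',\\ |n|+R',&n\ge-R',\end{cases}\qquad m_n=\begin{cases}1,&n\le R',\\2^{n/8},&n>R',\end{cases}\qquad p_{jl}=\tau_nm_n^{-\alpha}.$$

Then $\sum_jp_{jl}\le CR^2$. The code is indexed by $\xi\in Z^J$, with

$$W_\xi=\sum_lm_{n(l)}\xi(l)\,b_l|_{S_j},\qquad\operatorname{len}(\xi)=\sum_l\tau_{n(l)}|\xi(l)|^\alpha.$$

The quantity $\log\sum_{k\in Z}\exp(-\tau_n|k|^\alpha)$ is at most $C|n|$ for $n<-R'$, and at most $Ce^{-|n|-R'}$ otherwise. By (11), the code has capacity

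$$C\Gamma2^j\Big(\sum_{n<-R'}|n|2^n+e^{-R'}\sum_{n\in Z}2^ne^{-|n|}\Big)\le2^{j-R}.$$

Given $z$, round the numbers $z(l)/m_{n(l)}$ to adjacent integers $\xi(l)$, independently and without bias. Both $E|\xi(l)|^\alpha$ and the variance of $\xi(l)$ are at most $(|z(l)|/m_{n(l)})^\alpha$. This proves the first assertion of (10).

No rounding occurs when $n\le R'$. For $n>R'$ we have $m_n^2\|b_l\|_{S_j}^2\le2^{1/2-n/4}\le4^{-R}$ and $\tau_n\ge1$. Therefore $E\|W_\xi-Bz\|_{S_j}^2\le4^{-R}\pi_j(z)$. The second assertion follows, since $\sum_{t\in S_j}|y(t)|\le2^{j-R}+2^R\|y\|_{S_j}^2$ for any $y$. ∎

Put $\gamma=\Gamma^{-5}$.

**Proposition 2.** *Fix a dyadic partition and a finite set $\mathcal A$ of expansions. There are functions $\ell_j\ge0$ on $\mathcal A$, with $\sum_j\ell_j\le C\ell$, such that the following holds. For every $j$ and every test function $\psi$, there is a code $(Y_\xi)$ of capacity $\gamma2^j$ on $S_j$ such that each finite list $a^1,\dots,a^M$ from $\mathcal A$, repetitions allowed, has an index $\xi$ with*

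$$\operatorname{len}(\xi)+2\sum_{t\in S_j}\min\Big\{1,\Big|Y_\xi(t)-\sum_i\psi(v_0^i(t))\Big|\Big\}\le\gamma2^j+\sum_i\big(\ell_j(a^i)+\gamma\rho_{S_j}(a^i)\big). \tag{12}$$

**Proof.** Choose $H$ so that $z_h=0$ for $h>H$ throughout $\mathcal A$. Put

$$\eta_h=4^{-h}\gamma/(100\Gamma),\qquad Q_h=2^{A(\Lambda+h)},\qquad R_h=2A(\Lambda+h),$$

where $A$ is a large integer depending only on $d$. Let $\pi_{j,h}$ be the function $\pi_j$ of Lemma 3 for $R=R_h$, summed over the $d$ components of its argument. Define $\ell_j(a)=2\sum_h\pi_{j,h}(z_h)$. Then $\sum_j\ell_j\le C\ell$.

*Thresholding one expansion.* Let $\Theta_h(y)=(1-\eta_h/|y|)_+\,y$ on $\mathbb C^d$, with $\Theta_h(0)=0$. This map is 1-Lipschitz, commutes with multiplication by $\omega$, and moves points by at most $\eta_h$. Working at a fixed $t$, define

$$w_{H+1}=0,\qquad y_h=u_h+w_{h+1},\qquad w_h=\Theta_h(y_h)\qquad(h=H,\dots,0).$$

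By induction, $|w_h-v_h|\le\frac43\eta_h$. Hence $w_h\ne0$ implies $|v_h|>\frac23\eta_h$. It follows from (8) that

$$\min\{|y_h|^2,1\}\le C16^h\eta_h^{-4}\rho_t(a),\qquad|\psi(w_0)-\psi(v_0)|\le\tfrac14\gamma\rho_t(a). \tag{13}$$

For the second inequality, note that its left side is at most $\frac43\Gamma\eta_0$ and vanishes unless $|v_0|\ge1/2$.

We also need a complex version of $\psi$. Define $\tilde\psi(\omega^kv)=\psi(v)$ for $v\in R^d$ and $k=0,1,2$. For real $v,v'$ one has $|\omega v-v'|\ge\frac12(|v|+|v'|)$. Thus $\tilde\psi$ is $2\Gamma$-Lipschitz, and we extend it to $\mathbb C^d$ with the same constant.

*The code.* Divide $[0,1)$ into $Q_h$ equal intervals, the cells of stage $h$. These divisions are nested. An index $\xi$ consists of one index of the code of Lemma 3, with $R=R_h$, for each stage $h\le H$, each cell $c$ of that stage, each $k\in\{0,1,2\}$ and each of the $d$ components. The capacity is at most $\sum_h3dQ_h2^{j-R_h}\le\gamma2^j$.

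Such an index supplies functions $W_{h,c,k}:S_j\to R^d$. Starting from $\hat w_{H+1,c}=0$, define pointwise

$$\hat w_{h,c}=\Theta_h\Big(\sum_k\omega^kW_{h,c,k}+\sum_{c'\subset c}\hat w_{h+1,c'}\Big),\qquad Y_\xi=\sum_c\tilde\psi(\hat w_{0,c}).$$

Here $c'$ runs over the cells of stage $h+1$ contained in $c$.

*Encoding a list.* Assign to each $i$, independently, a uniform point of $[0,1)$ and a uniform multiplier $\omega_i\in\{1,\omega,\omega^2\}$. Write $i\in c$ if the point lies in $c$. For each $h,c,k$, apply Lemma 3 to the components of

$$\sum_{i\in c,\ \omega_i=\omega^k}z_h^i.$$

This produces a random index $\xi$. By subadditivity, $E\operatorname{len}(\xi)\le\frac12\sum_i\ell_j(a^i)$. Moreover, the errors

$$e_h(t)=\sum_c\Big|\sum_k\omega^kW_{h,c,k}(t)-\sum_{i\in c}\omega_iu_h^i(t)\Big|$$

satisfy

$$E\sum_{t\in S_j}e_h(t)\le2^{-R_h}\Big(3dQ_h2^j+\sum_i\pi_{j,h}(z_h^i)\Big). \tag{14}$$

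Fix $t$. Let $\mathcal E_h$ be the quantity of Lemma 2 for the vectors $y_h^i$ and the cells of stage $h$. The map is taken to be $\Theta_h$ if $h\ge1$, and $(2\Gamma)^{-1}\tilde\psi\circ\Theta_0$ if $h=0$. Put

$$D_h=\sum_c\Big|\hat w_{h,c}-\sum_{i\in c}\omega_iw_h^i\Big|.$$

Since $\Theta_h$ is 1-Lipschitz, we have $D_h\le D_{h+1}+e_h+\mathcal E_h$ for $h\ge1$. In the same way,

$$\Big|Y_\xi(t)-\sum_i\psi(w_0^i)\Big|\le2\Gamma(D_1+e_0+\mathcal E_0).$$

Together with (13), this gives

$$2\min\Big\{1,\Big|Y_\xi(t)-\sum_i\psi(v_0^i(t))\Big|\Big\}\le4\Gamma\sum_h\big(e_h+\min\{\mathcal E_h,1\}\big)+\frac\gamma2\sum_i\rho_t(a^i). \tag{15}$$

By (9) and (13),

$$E\min\{\mathcal E_h,1\}\le C16^h\eta_h^{-7}Q_h^{-1/5}\sum_i\rho_t(a^i).$$

For large $A$, the terms $\mathcal E_h$ thus contribute at most $\frac\gamma2\sum_i\rho_t(a^i)$ to the expectation of (15). By (14), the terms $e_h$, summed over $t\in S_j$, contribute at most $\gamma2^j+\frac12\sum_i\ell_j(a^i)$. Hence (12) holds in expectation, and therefore for some $\xi$. ∎

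**Theorem 1.** *Assume (7), and let $\Psi$ be a family of at most $\Gamma$ test functions. There is a sign vector $s$ such that, for every $\psi\in\Psi$ and every expansion $a$,*

$$\Big|\sum_ts_t\psi(v_0(t))\Big|\le C\Big(\sum_t\psi(v_0(t))^2+\ell(a)+\Gamma^{-1}\rho_T(a)\Big). \tag{16}$$

**Proof.** There are finitely many sign vectors, so it suffices to treat a finite set $\mathcal A$ of expansions. Adjoin $-\Psi$ to $\Psi$. Fix a dyadic partition and an index $j$. For each pair $p=(\psi,a)$, let $F_p\in R^{S_j}$ be the restriction of $\psi(v_0)$, and let $\beta_p=\ell_j(a)+\gamma\rho_{S_j}(a)$. Define

$$K_j=\{y\in R^{S_j}:\langle y,F_p\rangle\le\tfrac12\|F_p\|_2^2+\beta_p\ \text{ for all }p\}.$$

This set is closed, convex and symmetric. We estimate its distance from $\sigma$.

Use the codes of Proposition 2 for all $\psi$ side by side, add their vectors, and truncate the coordinates of the sum to $[-1,1]$. We obtain a code $(\bar Y_\xi)$ of capacity $2\Gamma\gamma2^j$. Put

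$$\Xi(\sigma)=\log\sum_\xi\exp\big(\langle\sigma,\bar Y_\xi\rangle-\tfrac12\|\bar Y_\xi\|_2^2-\operatorname{len}(\xi)\big).$$

Jensen's inequality and the bound $\cosh y\le e^{y^2/2}$ give $E\,\Xi(\sigma)\le2\Gamma\gamma2^j$.

Consider the function $\varphi(y)=\pm y-y^2/2$. Truncating $y$ to $[-1,1]$ does not decrease it, and on that interval its Lipschitz constant and its oscillation are both 2. Thus $\varphi(y)\le\varphi(\bar y')+2\min\{1,|y-y'|\}$, where $\bar y'$ is the truncation of $y'$. It follows from (12) that, for all nonnegative integers $n_p$,

$$\Big\langle\sigma,\sum n_pF_p\Big\rangle-\frac12\Big\|\sum n_pF_p\Big\|_2^2-\sum n_p\beta_p\le\Xi(\sigma)+2\Gamma\gamma2^j. \tag{17}$$

Keeping $\sigma$ fixed, let the $n_p$ be independent Poisson variables with arbitrary means $\nu_p\ge0$. The expectation of the left side of (17) is

$$\Big\langle\sigma,\sum\nu_pF_p\Big\rangle-\frac12\Big\|\sum\nu_pF_p\Big\|_2^2-\sum\nu_p\big(\tfrac12\|F_p\|_2^2+\beta_p\big).$$

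By the duality theorem of quadratic programming, the supremum of this expression over $\nu\ge0$ is $\frac12\operatorname{dist}(\sigma,K_j)^2$. Therefore

$$E\operatorname{dist}(\sigma,K_j)^2\le8\Gamma^{-4}2^j.$$

Since $\sum_j\ell_j\le C\ell$, the product of the $K_j$ lies in the set $K$ of vectors $y$ satisfying (16) in place of $s$, with a constant independent of the partition. Proposition 1 gives a sign vector in $100K+C\Gamma^{-2}[-1,1]^T$. The second summand contributes at most

$$C\Gamma^{-2}\sum_t|\psi(v_0(t))|\le C\Gamma^{-1}\#\{t:|v_0(t)|>1\}\le C\Gamma^{-1}\rho_T(a)$$

to the left side of (16). ∎

## §4. The Splitting Theorems.

We return to a subspace $L$ satisfying (2), with $T$ still finite for the moment. Elements of $L^d$ are regarded as functions from $T$ to $R^d$. Fix $0<q\le1$, and put $\alpha=q/2$. Constants may now depend on $d$ and $q$.

Let $P$ be the orthogonal projection onto $L$, and take $b_l=Pe_l/\delta$ for $l\in T$. Then $\|b_l\|_2^2\le1/\delta$, and (7) holds for any $\Gamma\ge1/\delta$. We shall repeatedly use the gauge inequalities

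$$2^{qh}N(r)\le N(2^hr)\le4^hN(r),\qquad h\ge0. \tag{18}$$

**Lemma 4.** *For each $x\in L^d$ there are arrays $z_k:T\to Z^d$ and numbers $m_k\ge0$, indexed by $k\in Z$, with $z_k=0$ for large $k$, such that the functions $x_k=2^kBz_k$ satisfy*

$$\|x-x_k\|_\infty\le\sqrt d\,2^k,\qquad\pi(z_k)\le2\delta m_k,\qquad\|x_k-x_{k+1}\|_2^2\le C4^k(m_k+m_{k+1}). \tag{19}$$

*Moreover, with $M_k=\sum_t\min\{|2^{-k}x_k(t)|^4,1\}$, every $q$-gauge $N$ satisfies*

$$\sum_kN(2^k)(m_k+M_k)\le C\delta^{q-1}\log(2/\delta)\sum_tN(|x(t)|). \tag{20}$$

**Proof.** Let $z_k$ attain the minimum in

$$G_k=\min_{z:T\to Z^d}\big\{\|x-2^kBz\|_2^2+4^k\delta^{-1}\pi(z)\big\},$$

and put $m_k=4^{-k}(G_k-G_{k-1})$. Since $G_k\le\|x\|_2^2$, we have $z_k=0$ for large $k$. The assertions (19) come from three comparisons.

First change one entry of $z_k$ by $\pm1$. If $y\in L$ is the corresponding component of $x-x_k$, then $\langle y,b_t\rangle=y(t)/\delta$. Minimality gives $2^{k+1}|y(t)|/\delta\le2\cdot4^k/\delta$, that is, $|y(t)|\le2^k$.

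Next use $2z_k$ as a competitor for $G_{k-1}$. This gives $G_{k-1}\le G_k-\frac124^k\delta^{-1}\pi(z_k)$. In particular, $m_k\ge0$.

Finally use $z_k+2z_{k+1}$ as a competitor for $G_{k-1}$. It represents $\frac12(x_k+x_{k+1})$, so the parallelogram law gives

$$G_{k-1}\le\tfrac12(G_k+G_{k+1})-\tfrac14\|x_k-x_{k+1}\|_2^2.$$

This completes the proof of (19).

To bound $G_k$, treat each component $y$ of $x$ as follows. Where $|y(t)|\le2^k$, set $z(t)=0$. Elsewhere, round $r_t=\delta2^{-k}y(t)$ to an adjacent integer $z(t)$, independently and without bias. The variance of $z(t)$ and $E|z(t)|^\alpha$ are then at most $\min\{|r_t|,|r_t|^\alpha\}$. Since $Py=y$, taking expectations yields

$$G_k\le H_k:=2d\sum_t4^k\,\Omega(2^{-k}|x(t)|),\qquad\Omega(r)=\min\{r^2,\ r,\ \delta^{\alpha-1}r^\alpha\}.$$

Both sequences are nondecreasing and tend to $0$ as $k\to-\infty$. The weights $4^{-k}N(2^k)$ are nonincreasing, so summation by parts gives

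$$\sum_kN(2^k)m_k\le\sum_k4^{-k}N(2^k)(H_k-H_{k-1}).$$

The $t$-th term of $H_k$ is constant once $2^k\ge|x(t)|$. Hence, writing $r=|x(t)|$, the point $t$ contributes at most

$$2d\sum_{2^k<2r}N(2^k)\,\Omega(2^{-k}r)\le CN(r)\sum_{2^k<2r}(2^{-k}r)^{-q}\,\Omega(2^{-k}r)\le C\delta^{q-1}\log(2/\delta)N(r).$$

In the last sum there are $O(\log(2/\delta))$ terms with $2^{-k}r\le1/\delta$, each of order at most $\delta^{q-1}$. The other terms decrease geometrically, because $\alpha<q$. This proves (20) for the numbers $m_k$.

By (19), $\|x_h-x_{h+1}\|_4^4\le C16^h(m_h+m_{h+1})$. Since $x-x_k=\sum_{h<k}(x_h-x_{h+1})$, Hölder's inequality gives

$$M_k\le C\sum_t\min\{|2^{-k}x(t)|^4,1\}+C\sum_{h\le k}8^{h-k}m_h.$$

Multiply by $N(2^k)$ and sum over $k$. By (18), the remainder of (20) follows. ∎

The next theorem balances a family of profiles at all scales simultaneously. Write

$$\varepsilon_q(\delta)=\delta^{q/2}\log^{5/2}(2/\delta).$$

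**Theorem 2.** *Let $T$ be finite, and assume (2). Let $\Phi$ be a family of at most $D/\delta$ functions $\phi:R^d\to[-1,1]$, each 1-Lipschitz and vanishing on the unit ball. There is a sign vector $s$ such that, for every $x\in L^d$ and every $q$-gauge $N$,*

$$\sum_{m\in Z}N(2^m)\max_{\phi\in\Phi}\Big|\sum_ts_t\phi(2^{-m}x(t))\Big|\le C\varepsilon_q(\delta)\sum_tN(|x(t)|). \tag{21}$$

*Here $C$ depends only on $d$, $q$ and $D$.*

**Proof.** Let $i_0$ be the least integer with $2^{i_0}\ge2\sqrt d$. Put

$$i_1=i_0+\lceil\log_2(1/\delta)\rceil,\qquad\theta=\delta^{q/2}\log^{3/2}(2/\delta).$$

For $\phi\in\Phi$, define functions on $R^{2d}$ by

$$\phi_{i_0}(v,w)=\phi(2^{-i_0}v),\qquad\phi_i(v,w)=\phi(2^{-i}v)-\phi(2^{-i}w)\quad(i_0<i\le i_1).$$

The family of all the functions $4^i\theta\phi_i$ satisfies the hypotheses of Theorem 1 in dimension $2d$, for some $\Gamma$ with $1/\delta\le\Gamma\le C\delta^{-2}$. Let $s$ be the resulting sign vector.

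Fix $x$ and $N$, write $I=\sum_tN(|x(t)|)$, and apply Lemma 4. For $k\in Z$, let $a_k$ be the expansion

$$\big((z_0',0),\ (z_1',z_1'),\ (z_2',z_2'),\dots\big),\qquad z_h'=2^h(z_{k+h}-2z_{k+h+1}).$$

Its sum is $2^{-k}(x_k,x_{k+1})$, and for $h\ge1$ its $h$-th tail is $2^{-k}(x_{k+h},x_{k+h})$. From (8) and (19) we obtain

$$\ell(a_k)\le C\delta\Lambda^2\sum_{h\ge0}(1+h)^22^{\alpha h}m_{k+h},\qquad\rho_T(a_k)\le C\sum_{h\ge0}(m_{k+h}+M_{k+h}).$$

Put $\kappa_k=\ell(a_k)+\Gamma^{-1}\rho_T(a_k)$. Since $\alpha<q$, the estimates (18) and (20) give

$$\sum_kN(2^k)\kappa_k\le C\theta^2I. \tag{22}$$

Let $A_m=\{t:|x(t)|\ge2^{m-1}\}$. By (18) we also have $\sum_mN(2^m)|A_m|\le CI$.

Now fix $m$ and $\phi$, and let $F_i:T\to R$ be the composition of $\phi_i$ with the sum of $a_{m-i}$. These functions telescope:

$$\sum_{i=i_0}^{i_1}F_i=\phi(2^{-m}x_{m-i_1}).$$

By (19), each $F_i$ vanishes outside $A_m$ and satisfies $|F_i|\le C2^{-i}$. Their sum differs from $\phi(2^{-m}x)$ by at most $\delta$ on $A_m$, and not at all elsewhere. Dividing (16) by $4^i\theta$, we get

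$$\Big|\sum_ts_tF_i(t)\Big|\le C\big(\theta|A_m|+4^{-i}\theta^{-1}\kappa_{m-i}\big).$$

The right side does not depend on $\phi$. Multiply by $N(2^m)$ and sum over $m$, using $4^{-i}N(2^m)\le N(2^{m-i})$ and (22). Each $i$ contributes at most $C\theta I$, and there are $O(\log(2/\delta))$ values of $i$. ∎

From now on $T$ is arbitrary. A sign vector is the same thing as a partition $T=T_1\cup T_2$, and $\sum_ts_tf(x(t))=I_f(x;T_1)-I_f(x;T_2)$.

**Theorem 3.** *Let $L$ be a closed subspace of $\ell^2(T)$ satisfying (2). There is a partition $T=T_1\cup T_2$ such that*

$$|I_f(x;T_1)-I_f(x;T_2)|\le C\sqrt\delta\,\log^{5/2}(2/\delta)\sum_tN(|x(t)|)$$

*whenever $x\in L$, $N$ is a 1-gauge for which the sum is finite, and $f$ is a convex function on $R$ with $0\le f(v)\le N(|v|)$. The constant $C$ is absolute.*

**Proof.** Suppose first that $T$ is finite. For $1\le\lambda\le2$, put

$$\phi^\lambda(v)=\min\{(v-\lambda)_+,\ 2-\lambda\}.$$

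Apply Theorem 2, with $d=q=1$, to the functions $\phi^\lambda(\pm v)$ with $\lambda$ in a grid of mesh $\delta$. Moving $\lambda$ by at most $\delta$ changes $\phi^\lambda$ by at most $\delta$, and only where $|v|>1$. Thus (21) remains true with the maximum taken over all $\lambda\in[1,2]$.

For $v\ge0$ we have $f(v)=\sum_mf_m(v)$, where $f_m(v)$ is the integral of $f'$ over $[0,v]\cap[2^m,2^{m+1}]$. Since $f'$ is nonnegative and nondecreasing on $(0,\infty)$,

$$f_m(v)=\int\phi^\lambda(2^{-m}v)\,\nu_m(d\lambda)$$

for a positive measure $\nu_m$ on $[1,2]$. Its mass is $2^mf'_-(2^{m+1})\le f(2^{m+2})\le16N(2^m)$. The negative half-line is treated in the same way, and the assertion follows from (21).

For general $T$, let $L_0$ be a finite-dimensional subspace of $L$. Its restriction to any sufficiently large finite set $T'$ satisfies (2) with $\min\{2\delta,1\}$ in place of $\delta$. Choose signs for this restriction, and extend them arbitrarily to $T$. Take a cluster point in $\{-1,1\}^T$ as $L_0$ and $T'$ increase. The inequality passes to the limit, because $\sum_t|f(x(t))|<\infty$ makes its left side a continuous function of $s$. ∎

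**Theorem 4.** *Let $L$ be a closed subspace of $\ell^2(T)$ satisfying (2), and fix $d\ge1$ and $0<q\le1$. There is a partition $T=T_1\cup T_2$ with the following property. Let $N$ be any $q$-gauge, and let $f:R^d\to R$ be continuous, locally Lipschitz away from $0$, and such that*

$$f(0)=0,\qquad|\nabla f(v)|\le N(|v|)/|v|\quad\text{almost everywhere}. \tag{23}$$

*Then, for every $x\in L^d$ for which the right side is finite,*

$$|I_f(x;T_1)-I_f(x;T_2)|\le C\delta^{q/(2d+5)}\sum_tN(|x(t)|). \tag{24}$$

*The constant depends only on $d$ and $q$.*

**Proof.** Condition (23) implies $|f(v)|\le N(|v|)/q$. As in the preceding proof, we may therefore assume that $T$ is finite. We may also assume that $N$ is not identically zero.

Put $\eta=\delta^{q/(2d+5)}/(2\sqrt d)$. For $p\in\eta Z^d$ with $2\le|p|\le8$, let

$$h_p(v)=\prod_{i=1}^d(1-|v_i-p_i|/\eta)_+.$$

There are at most $C\eta^{-d}\le C/\delta$ such points $p$. Choose the signs by applying Theorem 2 to the functions $\eta h_p/\sqrt d$.

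Let $\chi(v)=(1-|\log_2|v|-2|)_+$, with $\chi(0)=0$. Its dyadic dilates sum to 1 away from the origin, so

$$f(v)=\sum_mN(2^m)f_m(2^{-m}v),\qquad f_m(v)=\chi(v)f(2^mv)/N(2^m).$$

Each $f_m$ is supported in $2\le|v|\le8$, and its supremum and Lipschitz constant are at most $C$. It therefore differs from $\sum_pf_m(p)h_p$ by at most $C\eta$, and both functions vanish on the unit ball. By (21), the left side of (24) is at most

$$C\big(\eta+\eta^{-d-1}\varepsilon_q(\delta)\big)\sum_tN(|x(t)|).$$

Our choice of $\eta$ makes $\eta^{-d-1}\varepsilon_q(\delta)\le C\eta$. ∎

## §5. Some Consequences, With Remarks on Sharpness.

Let $x_S^*(1)\ge x_S^*(2)\ge\cdots$ be the decreasing rearrangement of the values of $|x|$ on $S$, followed by zeros if $S$ is finite.

**Corollary 1.** *Assume (2), and let $0<q\le1$. There is a partition such that, for all $x\in L$ and all $q\le p\le2$,*

$$\sum_k\big|x_{T_1}^*(k)^p-x_{T_2}^*(k)^p\big|\le C_q\,\delta^{q/7}\sum_t|x(t)|^p. \tag{25}$$

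**Proof.** Let $n_i(r)$ be the number of $t\in T_i$ with $|x(t)|>r$. The left side of (25) equals $\int_0^\infty pr^{p-1}|n_1(r)-n_2(r)|\,dr$. Apply Theorem 4 with $d=1$, $N(r)=2r^p$ and

$$f(v)=\int_0^{|v|}pr^{p-1}\operatorname{sign}(n_1(r)-n_2(r))\,dr.\qquad∎$$

For a smooth integrand, the gradient of an integral functional is a superposition operator $x\mapsto h\circ x$, as in [18, §3]. These operators can also be balanced.

**Corollary 2.** *Assume (2), and let $P$ be the orthogonal projection onto $L$. There is a sign vector $s$ such that*

$$\|P(s\cdot(h\circ x))\|_2\le C\delta^{1/9}\operatorname{Lip}(h)\,\|x\|_2 \tag{26}$$

*for every $x\in L$ and every Lipschitz function $h:R\to R$ with $h(0)=0$.*

**Proof.** Apply Theorem 4 with $d=2$, $q=1$, $f(v,w)=h(v)w$ and $N(r)=\operatorname{Lip}(h)r^2$. Evaluate at the pairs $(x,y)\in L^2$ with $\|y\|_2=\|x\|_2$, and take the supremum over $y$. ∎

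Repeated halving, a device used in the quadratic case in [15], leads back to continuous sums. It yields one quadrature rule for all convex Orlicz functionals of at most quadratic growth.

**Corollary 3.** *Let $L$ be a nonzero finite-dimensional space of bounded measurable real functions on a probability space $(T,\mu)$. Suppose that $|x(t)|^2\le K\int x^2d\mu$ for all $x\in L$ and $t\in T$. For $0<\varepsilon\le1/2$ there are a weight $w>0$ and points $t_1,\dots,t_m$, not necessarily distinct, with $m\le CK\varepsilon^{-2}\log^5(2/\varepsilon)$, such that*

$$\Big|w\sum_{i=1}^mN(|x(t_i)|)-\int N(|x|)\,d\mu\Big|\le\varepsilon\int N(|x|)\,d\mu \tag{27}$$

*for every $x\in L$ and every convex 1-gauge $N$.*

**Proof.** The class of convex 1-gauges is invariant under scaling of either axis, so we may normalize by $\int x^2d\mu=1$ and $N(1)=1$. These gauges are uniformly Lipschitz on $[0,\sqrt K]$ and satisfy $N(r)\ge r^2/\sqrt K$ there. Hence the functions $N(|x|)$ form a totally bounded set in the uniform norm, and their integrals are at least $K^{-1/2}$. The law of large numbers gives (27) with error $\varepsilon/4$, for $M$ points and $w=1/M$, where $M$ can be taken arbitrarily large.

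Now apply Theorem 3 repeatedly, each time keeping the smaller piece and doubling $w$. So long as the accumulated relative error is at most $1/2$, the case $N(r)=r^2$ shows that after $k$ steps (2) holds with $\delta_k=2^{k+1}K/M$. The errors of the first $k$ steps have sum at most $C\varepsilon_1(\delta_k)$.

Stop when $\delta_k$ first exceeds $c\varepsilon^2\log^{-5}(2/\varepsilon)$, where $c$ is a small absolute constant. Then (27) holds, and at most $2^{-k}M=2K/\delta_k$ points remain. ∎

**Remark.** The factor $\sqrt\delta$ in Theorem 3 is necessary already for $f(v)=v^2$, by a standard example. Let $T$ be the set of edges of the complete graph on $n$ vertices, and let $L$ consist of the gradients $x(ij)=y_i-y_j$, $i<j$. Here $\delta=2/n$, and $\|x\|_2^2=n\|y\|_2^2$ when $\sum y_i=0$. The matrix of the form $\sum s_{ij}(y_i-y_j)^2$ annihilates constants and has off-diagonal entries $\pm1$. It thus has an eigenvalue of modulus at least $\sqrt n$, and the relative error is at least $\sqrt{\delta/2}$.

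The restriction on growth cannot be dropped either, even when $L$ has dimension one. Let $L$ be spanned by $x=(1,r,\dots,r)$, with $m$ entries equal to $r=(\delta m)^{-1/2}\le1$. Then (2) holds. If $N(1)>0$ and $N(r)/r^2\to0$ as $r\to0$, as happens for $N(r)=r^p$ with $p>2$, the first point carries nearly all of $\sum_tN(|x(t)|)$ for large $m$.

We do not know whether the logarithm in Theorem 3 can be removed, and we make no claim that the exponent in Theorem 4 is optimal.

## REFERENCES

1. E. Akbas and S. Sra, "Boolean small-ball inequalities for discrepancy theory", arXiv:2609.20785 (2026).

2. C. Akemann and N. Weaver, "A Lyapunov-type theorem from Kadison–Singer", Bull. London Math. Soc. 46 (2014), 517–524.

3. A. R. Barron and T. M. Cover, "Minimum complexity density estimation", IEEE Trans. Inform. Theory 37 (1991), 1034–1054.

4. J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers", SIAM J. Comput. 41 (2012), 1704–1721.

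5. Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap", Combinatorica 26 (2006), 495–519.

6. M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams", Theoret. Comput. Sci. 312 (2004), 3–15.

7. F. Dai and E. Kosov, "Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$", arXiv:2612.02223 (2026).

8. S. Guo, E. X. Fang and J. Lu, "Vector balancing via directional total variation", arXiv:2609.11189 (2026).

9. A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford, "Sparsifying generalized linear models", Proc. 56th ACM Symposium on Theory of Computing, 2024.

10. S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture", arXiv:2609.20979 (2026).

11. "Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$", preprint, arXiv:2612.13781 (2026).

12. L. Lovász, J. Spencer and K. Vesztergombi, "Discrepancy of set-systems and matrices", European J. Combin. 7 (1986), 151–160. (General background on discrepancy.)

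13. A. A. Lyapunov, "Sur les fonctions-vecteurs complètement additives", Izv. Akad. Nauk SSSR Ser. Mat. 4 (1940), 465–478.

14. A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem", Ann. of Math. 182 (2015), 327–350.

15. S. Nitzan, A. Olevskii and A. Ulanovskii, "Exponential frames on unbounded sets", Proc. Amer. Math. Soc. 144 (2016), 109–118.

16. G. Pisier, "Remarques sur un résultat non publié de B. Maurey", Séminaire d'Analyse Fonctionnelle 1980–81, École Polytechnique, Exposé 5.

17. V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers", arXiv:2606.28147 (2026).

18. R. T. Rockafellar, "Convex integral functionals and duality", in Contributions to Nonlinear Functional Analysis, Academic Press, New York, 1971, 215–236.

19. G. Smirnov and R. Vershynin, "Discrepancy and Fisher information", arXiv:2605.13107 (2026).

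20. M. Talagrand, "Embedding subspaces of $L_p$ in $\ell_p^N$", in Geometric Aspects of Functional Analysis (Israel, 1992–1994), Birkhäuser, 1995, 311–325.

21. N. Weaver, "The Kadison–Singer problem in discrepancy theory", Discrete Math. 278 (2004), 227–239.
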